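# The reverse Chatterjee coefficient of a selected pair: two phase transitions in high-dimensional independence testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** High-dimensional independence tests based on the Chatterjee coefficient select ordered pairs with a large value of $\hat\xi_{kl}$. We determine what this selection does to the reverse coefficient $\hat\xi_{lk}$ when the two variables are independent. Given $|\hat\xi_{kl}|\geqslant t$, the statistic $\sqrt n\,\hat\xi_{lk}$ keeps its unconditional $N(0,2/5)$ limit if and only if $n^{1/4}(1-t)\to\infty$. When $1-t\asymp n^{-1/4}$, an independent Blum–Kiefer–Rosenblatt variable is added to the limit. When $1-t\asymp n^{-1/2}$, the reverse coefficient passes from 0 to 1 through a family of laws described by a coalescent. For the pair with the largest coefficient among $p$ independent variables, the transitions occur at $p^{8/n}\asymp n$ and $p^{4/n}\asymp n$. Below the first transition, a selected pair can be retested on the same data without a multiplicity correction.

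## 1 Introduction

Let $\boldsymbol X=(X_1,\dots,X_p)^\top$ have continuous marginal distributions, and suppose that $n$ independent copies of it are observed. Consider the hypothesis

$$H_0:\ X_1,\dots,X_p\ \text{ are mutually independent.}$$

Let $\hat\xi_{kl}$ be the coefficient of Chatterjee (2021), which measures how close $X_l$ is to a function of $X_k$. Xia et al. (2024) test $H_0$ with the sum of the $\hat\xi_{kl}^2$, with the extreme value statistic

$$L_{np}=\max_{k\neq l}|\hat\xi_{kl}|,$$

and with a screening set of the ordered pairs whose coefficient exceeds a threshold in absolute value.

For symmetric rank correlations, whose maxima are studied by Han et al. (2017) and Drton et al. (2020), each pair provides one number. The Chatterjee coefficient provides two. Once $(k,l)$ has been selected through $\hat\xi_{kl}$, the reverse coefficient $\hat\xi_{lk}$ is still available, and it too estimates a quantity that vanishes exactly under independence. *If the selected pair is a false discovery, is the reverse coefficient also misled?* Both coefficients are functions of one permutation, and a large population coefficient in one direction forces a positive one in the other. One might therefore expect the answer to be yes.

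Earlier work describes the two coefficients in other regimes.

(a) Zhang (2023) proves that, under independence, $\sqrt n\,\hat\xi_{kl}$ and $\sqrt n\,\hat\xi_{lk}$ converge to independent $N(0,2/5)$ variables. Dong et al. (2025) extend this to any fixed number of ordered pairs. Neither result allows conditioning on an event of vanishing probability.

(b) Xia et al. (2024) compute the exact covariance of $\hat\xi_{kl}^2$ and $\hat\xi_{lk}^2$, which shows that the two directions are dependent in finite samples.

(c) Liu et al. (2026) prove a Cramér-type theorem for one direction, at thresholds $t=O(n^{-1/3})$.

We know of no earlier result on the law of the reverse coefficient after selection. This article makes three contributions.

1. We give an exact representation of $\hat\xi_{kl}$ by a weighted Dyck path. Given the path, the remaining randomness is a sequence of independent concatenations.
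2. We find the limit law of $\hat\xi_{lk}$ given $|\hat\xi_{kl}|\geqslant t$ over the whole range of $t$, including conditioning events of probability $2/n!$. The null limit survives every fixed $t<1$.
3. We find the limit law of the reverse coefficient at the pair attaining $L_{np}$, for every growth rate of $p$. We also show that, for $p^{4/n}=O(n)$, $L_{np}$ behaves like a maximum of $p(p-1)$ independent coefficients.

Section 2 presents the representation. Sections 3 and 4 treat a screened pair and the extreme pair, and Section 5 concludes. The proofs are in Appendix A.

**Notation.** The positive constants $c,C$ may change from line to line. We write $I(\cdot)$ for an indicator and $\mathrm E[Y;\mathcal E]=\mathrm E[Y I(\mathcal E)]$. The standard normal distribution function is $\Phi$, and $z_q$ is its upper $q$th quantile. Limits are taken as $n\to\infty$.

## 2 Path representation of the Chatterjee coefficient

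Fix $k\ne l$ and $n\geqslant3$. Let $R_i$ be the rank of the $X_l$-observation paired with the $i$th smallest $X_k$-observation, and let $D=D(R)=\sum_{i<n}|R_{i+1}-R_i|$. Then

$$\hat\xi_{kl}=1-\frac{3D(R)}{n^2-1},\qquad \hat\xi_{lk}=1-\frac{3D(R^{-1})}{n^2-1}.$$

If $X_k$ and $X_l$ are independent, $R$ is a uniform permutation. Reading $R$ backwards changes neither coefficient, so we orient it to have $a:=R_1<b:=R_n$.

For each value $m=1,\dots,n$ in turn, record a sign for its successor in the sequence $R$ and then a sign for its predecessor. The sign is $+1$ if that neighbour exceeds $m$ and $-1$ otherwise; the two missing neighbours are skipped. This gives signs $\sigma_1,\dots,\sigma_{2n-2}$ with partial sums $h_0=0,h_1,\dots,h_{2n-2}=0$. Put

$$g_j=\frac{h_{2j}}2,\qquad A=\sum_{j=1}^{n-2}g_j,\qquad \Delta_j=g_j-g_{j-1},\qquad \eta_j=\frac{\sigma_{2j-1}-\sigma_{2j}}2 .$$

Let $\mathcal H$ be the set of paths with $2n-2$ steps $\pm1$ that start and end at 0 and are positive in between.

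The values larger than $m$ form $N_m$ maximal runs in $R$, which we call *words*. The word starting with $a$ is the *head* and the word ending with $b$ is the *tail*, when these exist. All other words are *free*. Put $\nu_m=I(a>m)+I(b>m)$, and call $m$ a *valley* if it has two larger neighbours.

**Lemma 2.1.** *Suppose that $X_k$ and $X_l$ are independent.*

*(i) The pair $(a,b)$ is uniform on $\{1\leqslant a<b\leqslant n\}$ and independent of $h$, and $\mathrm P(h)=\prod_{j=1}^{n-2}g_j/(n-2)!$ for $h\in\mathcal H$.*

*(ii) The number of steps of $R$ that cross the level $m+\frac12$ is $c_m=h_{2m-2+\nu_m}=2N_m-\nu_m$. In particular $|N_m-g_m|\leqslant1$, and*

$$D=\sum_{m=1}^{n-1}c_m=2A+g_{a-1}+g_{b-1}+\sum_{j=a}^{b-1}\eta_j. \tag{2.1}$$

*(iii) Given $(h,a,b)$, the permutation is generated by adding the values $m=n,\dots,2$ to an unordered collection of words as follows.*

- *A value with no larger neighbour starts a new word.*
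- *A value with one larger neighbour is attached to a word on the prescribed side.*
- *A valley replaces two words $w,w'$ by $w\,m\,w'$.*

*The choices are independent. Each is uniform among those that put nothing before the head, put nothing after the tail, and keep $a$ and $b$ in different words. The value 1 completes the permutation in a unique way.*

Three consequences will be used repeatedly. First, $D$ is nondecreasing in $h$ for fixed $(a,b)$. Second, given $(g,a,b)$, the $\eta_j$ with $\Delta_j=0$ are independent fair signs and the others vanish. Third, by symmetry, the free words present at any stage appear in $R$ in uniformly random order.

**Remark 1.** Encoding permutations by weighted paths goes back to Françon and Viennot (1979) and Flajolet (1980). Guay-Paquet and Petersen (2014) express total displacement as an area in this way, and counting permutations by merging runs is a familiar device in dynamic programming. What we need from the present variant is the independence of $h$ and $(a,b)$ together with (2.1).

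**Remark 2.** Since $\hat\xi_{kl}$ is a function of $(h,a,b)$, resampling by (iii) gives a conditional reference distribution for $\hat\xi_{lk}$. It is exact for every $n$, after any selection based on $\hat\xi_{kl}$ alone.

## 3 The reverse coefficient of a screened pair

Two non-normal laws appear in the limit. The first is the law of Blum et al. (1961),

$$Q=\sum_{i,j\geqslant1}\frac{Z_{ij}^2}{\pi^4i^2j^2},$$

where $Z$ and the $Z_{ij}$ denote independent standard normal variables.

The second comes from an ordered version of the coalescent of Kingman (1982). Fix $\theta\in(0,\infty)$, and let $(\alpha,\beta)$ have density proportional to

$$\exp\{\theta(\beta-\alpha)/4\},\qquad 0<\alpha<\beta<1. \tag{3.1}$$

Take finitely many letters, each with a level in $(0,1)$, and let the current level decrease from 1 to 0. Each letter enters at its own level as a free word. An empty tail enters at $\beta$ and an empty head at $\alpha$. Each of the following moves occurs at rate $\theta$ whenever it is available:

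- a given ordered pair of distinct free words is concatenated;
- a given free word is attached to the end of the head;
- a given free word is attached to the front of the tail.

At level 0, write the head, the free words in uniformly random order, and the tail. The resulting random order is consistent under deletion of letters, so it extends to countably many letters.

Now take independent uniform variables $x_i,y_i$, $i\geqslant1$. The $i$th triple consists of one letter at level $x_i$ and two at level $y_i$. Let $B_i$ indicate that the first letter ends up between the other two. The $B_i$ are exchangeable, so we may define

$$\zeta_\theta=1-3\lim_{r\to\infty}\frac1r\sum_{i=1}^rB_i .$$

**Lemma 3.1.** *Almost surely $\zeta_\theta<1$. With $\nu(u)=I(u<\alpha)+I(u<\beta)$,*

$$\mathrm E(\zeta_\theta\mid\alpha,\beta)=1-\iint_{0<x<y<1}\Big\{e^{-\theta\int_x^y\nu(u)du}+e^{-\theta\int_x^y(2-\nu(u))du}\Big\}\,dx\,dy .$$

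*In particular, $\zeta_\theta$ is not constant.*

The following theorem is our main result.

**Theorem 3.1.** *Suppose that $X_k$ and $X_l$ are independent. Let $t=t_n\in[0,1)$ satisfy $\mathrm P(|\hat\xi_{kl}|\geqslant t)>0$, and put*

$$\theta_n=\frac{9}{n(1-t)^2}.$$

*Conditionally on $|\hat\xi_{kl}|\geqslant t$, the following hold.*

*(i) If $\sqrt n\,\theta_n\to\gamma\in[0,\infty)$, then $\sqrt n\,\hat\xi_{lk}\xrightarrow{d}\sqrt{2/5}\,Z+12\gamma Q$.*

*(ii) If $\sqrt n\,\theta_n\to\infty$ and $\theta_n\to0$, then $\hat\xi_{lk}/\theta_n\xrightarrow{d}12Q$.*

*(iii) If $\theta_n\to\theta\in(0,\infty)$, then $\hat\xi_{lk}\xrightarrow{d}\zeta_\theta$.*

*(iv) If $\theta_n\to\infty$, then $\hat\xi_{lk}\to1$ in probability.*

**Remark 3.** Every sequence of thresholds has a subsequence in one of the four cases. Hence the conditional limit of $\sqrt n\,\hat\xi_{lk}$ is $N(0,2/5)$ if and only if $n^{1/4}(1-t)\to\infty$. Nothing is assumed about the other coordinates, so the theorem applies to each independent pair in the screening set of Xia et al. (2024), whether or not $H_0$ holds.

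**Remark 4.** Informally, for $t$ near 1 the conditioned ranks move like a random walk with mean step length $W=n(1-t)/3$, and $\theta_n=n/W^2$ compares its mixing time with $n$. The scale $W\asymp\sqrt n$ also occurs in the study of cycles of banded permutations (Gladkich and Peled, 2018; Fyodorov and Muirhead, 2021). Aldous (1998) used Kingman's coalescent to construct a Brownian excursion with prescribed local time; see also Warren and Yor (1998). Our limiting order is an analogue of that construction with two free ends. The proofs use none of these results.

## 4 The reverse coefficient of the extreme pair

Let $(\hat k,\hat l)$ be the ordered pair attaining $L_{np}$, with ties broken uniformly at random.

**Theorem 4.1.** *Under $H_0$, as $n,p\to\infty$, statements (i)–(iv) of Theorem 3.1 hold for the unconditional law of $\hat\xi_{\hat l\hat k}$, with $\theta_n$ replaced by*

$$\theta_{np}=\frac{4e^2p^{4/n}}{n}.$$

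Passing to subsequences gives the exact range in which selection leaves the null limit unchanged.

**Corollary 4.1.** *Under $H_0$, as $n,p\to\infty$, $\sqrt n\,\hat\xi_{\hat l\hat k}\xrightarrow{d}N(0,2/5)$ if and only if $p^{8/n}=o(n)$. In that case, the test that confirms the extreme pair when $\hat\xi_{\hat l\hat k}>z_q\sqrt{2/(5n)}$ has asymptotic size $q$.*

The condition holds, for example, whenever $\log p=O(n)$. The same arguments give the null distribution of $L_{np}$.

**Theorem 4.2.** *Under $H_0$, if $n,p\to\infty$ and $p^{4/n}=O(n)$, then*

$$\sup_{t}\Big|\mathrm P(L_{np}<t)-\exp\big\{-p(p-1)\,\mathrm P(|\hat\xi_{12}|\geqslant t)\big\}\Big|\to0 .$$

**Remark 5.** In the Poisson approximation behind Theorem 3.1 of Xia et al. (2024), the joint exceedance probability of $\hat\xi_{kl}$ and $\hat\xi_{lk}$ is bounded by a product, although these variables are dependent. Theorem 4.2 supplies a justification for neglecting joint exceedances. A Gumbel limit with Gaussian norming constants further requires a relative normal approximation to the marginal tail, of the kind studied by Liu et al. (2026).

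## 5 Discussion

For independent variables, a forward coefficient as large as any fixed $t<1$ has no first-order effect on the law of the reverse coefficient. The reverse coefficient of the extreme pair is first shifted at $p^{8/n}\asymp n$, and it stops tending to zero at $p^{4/n}\asymp n$. For a fixed dependent pair, by contrast, it converges to a positive constant (Chatterjee, 2021). It therefore provides a second test that needs no sample splitting.

The limit theorems come without rates, and we report no numerical experiments. For small $n$, the exact calibration in Remark 2 is available for a screened pair. Whether Theorem 4.2 remains true beyond $p^{4/n}=O(n)$ is not addressed here.

## A Appendix

The auxiliary lemmas use Lemma 2.1, whose proof below does not depend on them.

Given $\kappa$, call $h$ *$\epsilon$-regular* if both of the following hold.

- $\sum_{j=1}^{n-2}|g_j-\kappa|\leqslant\epsilon n\kappa$.
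- For every interval $\mathcal I$, either parity and each of the four sign pairs, the number of $i\in\mathcal I$ of that parity at which $(\sigma_i,\sigma_{i+1})$ equals that pair is within $\epsilon n$ of $|\mathcal I|/8$.

Put $G(s)=\mathrm P(A\leqslant s)$.

**Lemma A.1.** *Let $\kappa\to\infty$, $\kappa=o(n)$, $s\sim n\kappa$ and $d\sim2n\kappa$. Then $G(s)$ and $\mathrm P(D\leqslant d)$ are both $(4e\kappa/n)^ne^{o(n)}$. For each $\epsilon>0$, given either $A\leqslant s$ or $D\leqslant d$, the path is $\epsilon$-regular with probability $1-O(e^{-cn})$.*

**Proof of Lemma A.1.** Call $\prod g_j$ the weight of $h$. Fix an integer $r$ and put $K=\lfloor s/n\rfloor-r$. Consider the paths that climb straight to height $2K$, return to it after every $2r$ steps (with one shorter last stretch), and descend straight to 0. Each has $A\leqslant s$ and weight at least $(K!)^2(K-r)^{n-2-2K}=\kappa^ne^{o(n)}$. There are $\binom{2r}{r}^{(n-o(n))/r}$ of them. As $r$ is arbitrary, the total weight of $\{A\leqslant s\}$ is at least $(4\kappa)^ne^{o(n)}$.

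Conversely, let $\psi(x)=x-1-\log x\geqslant0$. On $\{A\leqslant s\}$,

$$\prod_j g_j=\kappa^{n-2}\exp\Big\{\frac A\kappa-(n-2)-\sum_j\psi(g_j/\kappa)\Big\}\leqslant\kappa^ne^{o(n)}\exp\Big\{-\sum_j\psi(g_j/\kappa)\Big\}.$$

There are at most $4^n$ paths, so Stirling's formula gives the estimate of $G(s)$. Since $|x-1|\leqslant\epsilon/2+C_\epsilon\psi(x)$, a path that violates the first regularity condition loses a factor $e^{-cn}$ in weight. By Hoeffding's inequality, only $O(4^ne^{-cn})$ paths violate the second.

Finally, (2.1) gives $D\geqslant2A-n$, and also $D\leqslant2A+n$ when $(a,b)=(1,n)$. Thus $\{D\leqslant d\}\subset\{A\leqslant(d+n)/2\}$ and $\mathrm P(D\leqslant d)\geqslant n^{-2}G((d-n)/2)$. The statements about $D$ follow. ∎

For $1\leqslant j\leqslant n-2$, let $H_j^+$ and $H_j^-$ indicate that $h$ has a local maximum and a local minimum, respectively, at $2j$. Then

$$H_j^--H_j^+=\tfrac12(\sigma_{2j+1}-\sigma_{2j})=\tfrac12(\Delta_{j+1}-\Delta_j+\eta_j+\eta_{j+1}). \tag{A.1}$$

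Flipping a minimum at $2j$ into a maximum raises $g_j$ and $A$ by one and preserves $\mathrm P(h)/g_j$. Hence, for every integer $s$ and function $\phi$,

$$\mathrm E\big[\phi(g_j)H_j^-/g_j;\,A\leqslant s-1\big]=\mathrm E\big[\phi(g_j-1)H_j^+/g_j;\,g_j\geqslant2,\ A\leqslant s\big]. \tag{A.2}$$

Define $U(s)=\mathrm E[\sum_jH_j^+/g_j;\,A\leqslant s]$.

**Lemma A.2.** *Let $s$ be an integer.*

*(i) $U(s)=G(s)+\mathrm E[\sum_jH_j^-;\,A=s]$.*

*(ii) If $\kappa\to\infty$, $\kappa=o(n)$ and $s\sim n\kappa$, then $\mathrm P(A=s)\sim G(s)/\kappa$ and $U(s)\sim nG(s)/(4\kappa)$. Moreover, $G(s+x)=G(s)e^{(1+o(1))x/\kappa}$ uniformly over integers $|x|\leqslant n$.*

*(iii) If $\kappa\to\infty$, $\kappa=O(n)$ and $s\sim n\kappa$, then $G(s+\kappa)=O(G(s))$.*

Since (ii) and (iii) hold for every sequence $s\sim n\kappa$, they hold uniformly over $s=n\kappa+O(n)$.

**Proof of Lemma A.2.** The $\eta_j$ have mean zero given $g$, and

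$$\sum_j(\Delta_{j+1}-\Delta_j)=-2,\qquad \sum_jg_j(\Delta_{j+1}-\Delta_j)=-\sum_{j=1}^{n-1}\Delta_j^2 .$$

Sum (A.2) over $j$ and use (A.1). The choice $\phi(x)=x$ gives (i), and $\phi(x)=x(x+1)$ gives

$$\mathrm E\Big[\sum_j(g_j+1)H_j^-;\,A=s\Big]=\mathrm E\Big[\sum_j(H_j^++H_j^-)-\frac12\sum_{j=1}^{n-1}\Delta_j^2;\,A\leqslant s\Big]. \tag{A.3}$$

On $\epsilon$-regular paths, the two integrands in (A.3) are $n\kappa(\frac14+O(\epsilon))$ and $n(\frac14+O(\epsilon))$. By Lemma A.1, the other paths contribute $O(n^2e^{-cn})G(s)$. Hence $\mathrm P(A=s)\sim G(s)/\kappa$. Part (i) now gives the estimate of $U(s)$, and multiplying the ratios $G(u)/G(u-1)$ gives that of $G(s+x)$.

For (iii), by (ii) and a subsequence argument we may assume $\kappa\asymp n$. Condition on $(a,b)=(1,2)$, which does not change the law of $A$. Then $D=2A+1$, and exactly $g_j$ ascending steps of $R$ cross the level $j+\frac32$.

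Suppose that the ascents $[R_i,R_{i+1}]$ and $[R_{i'},R_{i'+1}]$, $i<i'$, overlap in an interval of length $x>0$. Reversing $R_{i+1},\dots,R_{i'}$ keeps the endpoints and lowers $A$ by $x$. The overlaps of all pairs of ascents sum to $\sum_j\binom{g_j}2$, which is at least $cn^3$ when $A\geqslant s/2$. Therefore at least $cn^2/2$ reversals lower $A$ by at least $cn$. Each permutation results from at most $n^2$ reversals, so

$$\mathrm P(s/2\leqslant A\leqslant s)\leqslant (2/c)\,G(s-cn).$$

Thus $G(s)\leqslant CG(s-cn)$, and a bounded number of iterations proves (iii). ∎

Until the end of the proof of Theorem 3.1, write $\mathrm P_t=\mathrm P(\,\cdot\mid|\hat\xi_{kl}|\geqslant t)$ and

$$\kappa=n(1-t)/6,\qquad d=(1-t)(n^2-1)/3 .$$

Then $\theta_n=n/(4\kappa^2)$ and $d\sim2n\kappa$. The conditioning event is the union of $\{D\leqslant d\}$ and $\{\hat\xi_{kl}\leqslant-t\}$. The latter event is preserved by raising $h$. It is eventually empty if $\kappa=o(n)$, because $c_m\leqslant2\min(m,n-m)$ gives $D\leqslant n^2/2$.

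**Lemma A.3.** *Suppose that $\theta_n=O(1)$. Under $\mathrm P_t$, the following hold.*

*(i) If $\ell\to\infty$ and $\ell\leqslant n/4$, then*

$$\sum_{m=\ell}^{n-\ell}N_m^{-2}+\max_{\ell\leqslant m\leqslant n-\ell}N_m^{-1}=O_P(\theta_n+1/\ell).$$

*(ii) If $\kappa=o(n)$ and $0<x<y<1$, then*

$$\sum_{\text{valleys }m\in(nx,ny]}N_m^{-2}=\theta_n\{y-x+o_P(1)\},\qquad\max_{nx\leqslant m\leqslant ny}N_m^{-1}=o_P(\theta_n).$$

**Proof of Lemma A.3.** *Step 1: from $A$ to $D$.* We have $\mathrm E(g_{a-1}+g_{b-1}\mid g)=2A/n$. By Markov's inequality, the symmetry of the $\eta_j$ and Lemma A.2(iii),

$$\mathrm P(D\leqslant d)\geqslant\tfrac14G(d/2-2\kappa)\geqslant cG(d/2).$$

Hoeffding's inequality applied to (2.1) gives, for integers $K\geqslant1$,

$$\mathrm P(D\leqslant d,\ A>d/2+K\kappa)\leqslant G(d/2)\sum_{K\leqslant i\leqslant n/\kappa}C^{i+1}e^{-i^2/(2\theta_n)}. \tag{A.4}$$

The sum tends to zero as $K\to\infty$, uniformly in $n$. Consequently, an $O_P$ or $o_P$ bound that holds given $A\leqslant s$, for every integer sequence $s\sim n\kappa$, also holds given $D\leqslant d$.

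*Step 2: summation by parts.* Put

$$r=\lfloor\ell/2\rfloor,\qquad\lambda_j=\frac{\Delta_j^2}{2g_jg_{j-1}},\qquad\Lambda=\sum_{r<j<n-r}\lambda_j .$$

Let $\rho_j=1$ for $r\leqslant j\leqslant n-1-r$, and let it decrease linearly to $\rho_1=\rho_{n-2}=0$. The discrete Picone identity is

$$-\Delta_j\Big(\frac{\rho_j^2}{g_j}-\frac{\rho_{j-1}^2}{g_{j-1}}\Big)=\frac{(\rho_jg_{j-1}-\rho_{j-1}g_j)^2}{g_jg_{j-1}}-(\rho_j-\rho_{j-1})^2 .$$

Summing it by parts and using (A.1) yields

$$\Lambda\leqslant\sum_j\frac{\rho_j^2}{g_j}\Big(H_j^--H_j^+-\frac{\eta_j+\eta_{j+1}}2\Big)+\frac1{r-1}. \tag{A.5}$$

Let $\mathcal E$ be a nonempty event preserved by raising $h$. Flipping minima into maxima at even and at odd times shows, respectively, that $\mathrm E[(H_j^--H_j^+)/g_j;\mathcal E]\leqslant0$ and $\mathrm E[\eta_i/g_j;\mathcal E]\geqslant0$. Hence $\mathrm E(\Lambda\mid\mathcal E)\leqslant1/(r-1)$.

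For the event $\{A\leqslant s\}$, (A.5) and (A.2) with $\phi=1$ give

$$\mathrm E[\Lambda;A\leqslant s]\leqslant U(s+1)-U(s)+G(s)/(r-1).$$

The left side is nondecreasing in $s$. Averaging over $s,\dots,s+u-1$, we obtain

$$\mathrm E[\Lambda;A\leqslant s]\leqslant\frac{U(s+u)-U(s)}u+\frac{G(s+u)}{r-1}. \tag{A.6}$$

Averaging Lemma A.2(i) in the same way gives $U(s+u)\leqslant(1+n/u)G(s+2u)$. With $u=\lceil\kappa\rceil$ and $s\sim n\kappa$, it follows that $\mathrm E(\Lambda\mid A\leqslant s)=O(\theta_n+1/\ell)$.

*Step 3: proof of (i).* If $\Delta_j\ne0$ or $\Delta_{j+1}\ne0$, then $g_j^{-2}\leqslant4(\lambda_j+\lambda_{j+1})$. If both vanish, replace $\sigma_{2j-1},\dots,\sigma_{2j+2}$ by $+,+,-,-$. This map $h\mapsto h'$ is at most four-to-one, raises the path, increases $A$ by one, and satisfies $\mathrm P(h)g_j^{-2}=2\mathrm P(h')\lambda_j(h')$. Therefore, for $0<z\leqslant\infty$,

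$$\mathrm E\Big[\sum_{j=\ell}^{n-\ell}g_j^{-2}I(g_j\leqslant z);A\leqslant s\Big]\leqslant16\,\mathrm E\Big[\sum_{r<j<n-r}\lambda_jI(g_j\leqslant z+1);A\leqslant s+1\Big]. \tag{A.7}$$

The same inequality holds with $\mathcal E$ on both sides. Taking $z=\infty$ and using $N_m\geqslant g_m/2$ bounds the sum in (i).

For the maximum, recall that $|\Delta_j|\leqslant1$ and $g_j\leqslant n/2$. For any $j\in[\ell,n-\ell]$, at least $cg_j$ indices in this range have height at most $3g_j/2$. They contribute at least $c/g_j$ to the sum, which proves (i).

*Step 4: proof of (ii).* Take $\ell=\lceil\kappa\rceil$, so that $1/\ell=o(\theta_n)$. In (A.6), take $u=\lceil\epsilon\kappa\rceil$ and apply Lemma A.2(ii). This gives

$$\limsup\ \mathrm E(\Lambda\mid A\leqslant s)/\theta_n\leqslant(e^\epsilon-1)/\epsilon,$$

so the upper limit is at most 1. By Lemma A.1, the terms of $\Lambda$ with $g_j>\kappa/2+1$ already sum to $\theta_n(1+o_P(1))$. The remaining terms therefore have conditional expectation $o(\theta_n)$. By (A.7) and Step 1,

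$$\sum_{j=\ell}^{n-\ell}g_j^{-2}I(g_j\leqslant\kappa/2)=o_P(\theta_n)$$

under $\mathrm P_t$. By regularity, there are $n(y-x)/4+o_P(n)$ valleys in $(nx,ny]$, and all but $o_P(n)$ of them have $N_m=\kappa(1+o(1))$. This proves the first assertion. For the second, apply the last argument of Step 3 to indices with $g_j\leqslant\kappa/3$, and use $1/\kappa=o(\theta_n)$ for the others. ∎

**Lemma A.4.** *If $\theta_n\to\theta\in(0,\infty)$, then under $\mathrm P_t$ the pair $(a,b)/n$ converges in distribution to the law (3.1).*

**Proof of Lemma A.4.** Let $\kappa_0=\lim\kappa/\sqrt n=1/(2\sqrt\theta)$ and $z=(A-d/2)/\sqrt n$. By Lemma A.2(ii), the distribution function of $z$, divided by $G(d/2)$, converges to the function $z\mapsto e^{z/\kappa_0}$. By this and (A.4), we may restrict to $|z|\leqslant K$ and let $K\to\infty$ at the end.

By Lemma A.1, outside a set of sequences $g$ of probability $o(G(d/2))$, all but $o(n^2)$ pairs $(a,b)$ satisfy

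$$g_{a-1}+g_{b-1}=2\kappa+o(\sqrt n),\qquad\#\{a\leqslant j<b:\Delta_j=0\}=(b-a)/2+o(n).$$

Put $u=(b-a)/n$. For $u$ bounded away from zero, (2.1) and the central limit theorem give

$$\mathrm P(D\leqslant d\mid g,a,b)=\Phi\big(-(2z+2\kappa_0)/\sqrt{u/2}\big)+o(1).$$

Since $(a,b)$ is uniform and independent of $g$, the limiting density is proportional to

$$\int\Phi\Big(-\frac{2z+2\kappa_0}{\sqrt{u/2}}\Big)\,d(e^{z/\kappa_0})=\mathrm E\exp\Big(-1-\frac{\sqrt{u/2}}{2\kappa_0}Z\Big)=e^{-1+\theta u/4}.\qquad∎$$

**Lemma A.5.** *If $\theta_n\to\infty$, then $a/n\to0$ and $b/n\to1$ in $\mathrm P_t$-probability. If moreover $\kappa$ is bounded and $0<x<y<1$, then with $\mathrm P_t$-probability tending to one, $h_{2j-1}=1$ for some $j\in(nx,ny)$.*

**Proof of Lemma A.5.** Here $\kappa=o(\sqrt n)$, and $\kappa\geqslant\frac12-o(1)$ because $d\geqslant n-1$. We may assume that $\kappa$ is bounded or tends to infinity.

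*Step 1: indices with $\Delta_j=0$ are plentiful.* Let $\mathcal E$ be a nonempty event, preserved by lowering $h$, on which $A\leqslant Kn$. Let $\mathcal I\subset[2,n-2]$ be an interval with at least $\delta n$ points. Let $Y$ count the $j\in\mathcal I$ with $h_{2j-1}=h_{2j+1}=1$; each such $j$ has $\Delta_j=0$ and $H_j^+/g_j=1$.

Put $r=\lceil8K/\delta\rceil$. On $\mathcal E$, at least $\delta n/2$ indices $j\in\mathcal I$ satisfy $g_{j-r},g_{j+r}\leqslant r$. For such $j$, replace $h_{2j}$ by 2 and every other $h_i$ by $\min(h_i,|i-2j|)$. The new path lies in $\mathcal E$, and $j$ is now counted by $Y$. Only times with $|i-2j|<2r$ are affected, and the heights there were at most $4r$. So the loss factor in weight, the change in $Y$, and the number of preimages for given $j$ are all bounded. Double counting gives

$$\tfrac12\delta n\,\mathrm P(Y\leqslant\epsilon n\mid\mathcal E)\leqslant C(\epsilon n+C). \tag{A.8}$$

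Taking $\mathcal E=\{D\leqslant d\}$ proves the second assertion of the lemma.

Using (A.8) for bounded $\kappa$ and Lemma A.1 otherwise, we obtain the following statement. It holds under $\mathrm P_t$, and also given any nonempty event $\{A\leqslant u\}$ with $u=d/2+O(\sqrt n)$.

(F) *A given interval of length $\delta n$ contains at least $\epsilon n$ indices with $\Delta_j=0$, with probability at least $1-C\epsilon-o(1)$.*

For such integers $u$, we also have $\mathrm P(A=u)\geqslant cG(u)/\kappa$. If $\kappa\to\infty$, this is Lemma A.2(ii). If $\kappa$ is bounded, (A.8) gives $U(u)\geqslant cnG(u)$, and Lemma A.2(i) applies.

*Step 2: $(2A-d)/\sqrt n\to\infty$ in $\mathrm P_t$-probability.* Fix $K$, and put $s_1=\lfloor d/2+K\sqrt n\rfloor$ and $s_2=s_1+\lceil\sqrt n\rceil$. We show that $\mathrm P_t(A\leqslant s_1)\to0$, and may assume $G(s_1)>0$. By Step 1,

$$G(s_1)\leqslant e^{-c\sqrt n/\kappa}G(s_2)=o(G(s_2)).$$

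Given $A\leqslant s_2$, the following occur in succession with conditional probabilities bounded away from zero.

- By (F), at least $\epsilon n$ indices in $[n/3,2n/3]$ have $\Delta_j=0$.
- Since $A=o(n^{3/2})$, we have $a\leqslant n/3$, $b>2n/3$ and $g_{a-1}+g_{b-1}\leqslant\sqrt n$.
- By the central limit theorem, $\sum_{j=a}^{b-1}\eta_j\leqslant-(2K+4)\sqrt n$.

Together they imply $D\leqslant d$. Hence $\mathrm P(D\leqslant d)\geqslant cG(s_2)$, which proves the claim.

*Step 3: moving an endpoint.* Let $K\geqslant2$. Fix a sequence $g$ of positive $\mathrm P_t$-probability with $z:=2A-d\geqslant K\sqrt n$ and with at least $\epsilon n$ zeros of $\Delta_j$ in $[\delta n,2\delta n]$. Let $S_M$ be a sum of $M$ fair signs. The conditional probability of $(a,b)$ is proportional to

$$f(a,b)=\mathrm P(S_M\geqslant z+g_{a-1}+g_{b-1}),\qquad M=\#\{a\leqslant j<b:\Delta_j=0\}.$$

At least $\delta n/2$ values $a'\leqslant\delta n$ have $g_{a'-1}\leqslant\sqrt n$. Suppose $a>2\delta n$. Replacing $a$ by $a'$ adds at least $\epsilon n$ signs, whose sum exceeds $2\sqrt n$ with probability at least $c_\epsilon$. Also, for $x\geqslant2$ in the support of $S_M$,

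$$\frac{\mathrm P(S_M=x-2)}{\mathrm P(S_M=x)}=\frac{M+x}{M-x+2}\geqslant1+\frac xn .$$

Applying this $\lfloor\sqrt n/2\rfloor$ times gives

$$f(a',b)\geqslant c_\epsilon\,\mathrm P(S_M\geqslant z+g_{b-1}-\sqrt n)\geqslant\tfrac14c_\epsilon K\,f(a,b).$$

Summing over $a$, $a'$ and $b$, we find $\mathrm P_t(a>2\delta n\mid g)\leqslant8/(\delta c_\epsilon K)$. Let $n\to\infty$, then $K\to\infty$, then $\epsilon\to0$, using Step 2 and (F). This gives $a/n\to0$. The argument for $b$ is the same. ∎

**Proof of Lemma 2.1.** Each step of $R$ contributes $+1$ at its lower end and $-1$ at its upper end. The values $1,\dots,m$ supply $2m-2+\nu_m$ signs, whose sum is therefore $c_m$. Each word of values larger than $m$ is bordered by two crossings, except that the head and the tail have one each. So $c_m=2N_m-\nu_m$. Summing $c_m$ and using $h_{2j-1}=g_{j-1}+g_j+\eta_j$ gives (2.1).

The triple $(h,a,b)$ tells us which neighbours of each value are larger. The permutations with this triple correspond bijectively to the sequences of choices in (iii). With $N=N_m$, the number of choices for a value $m\geqslant2$, $m\ne a$, is as follows.

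| larger neighbours | $\nu_m=0$ | $\nu_m=1$ | $\nu_m=2$ |
|---|---|---|---|
| none | $1$ | $1$ | $1$ |
| successor only | $N$ | $N$ | $N-1$ |
| predecessor only | $N$ | $N-1$ | $N-1$ |
| both | $N(N-1)$ | $(N-1)^2$ | $(N-1)(N-2)$ |

For $m=a\geqslant2$, it is $N-1$ if the successor is larger and 1 otherwise. These numbers do not depend on earlier choices, which proves (iii).

Since $c_m=2N-\nu_m$, each number is the product of $\lfloor h_i/2\rfloor$ over the positive signs $\sigma_i$ supplied by $m$. As $c_m\geqslant1$ for $1\leqslant m<n$, the path of a permutation is nonnegative. An interior zero would give a factor 0, so the path lies in $\mathcal H$.

Conversely, let $h\in\mathcal H$ and $a<b$. Just before the value 1 is added, only the tail remains if $a=1$, and only the head and the tail remain otherwise. The number of permutations is thus

$$\prod_{i\geqslant2:\ \sigma_i=1}\lfloor h_i/2\rfloor .$$

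Between any two adjacent heights there are equally many up and down steps. So the square of this number is the product, over all steps but the first and the last, of half the even height at an end of the step. That product is $\prod_{j=1}^{n-2}g_j^2$. The count does not depend on $(a,b)$, which proves (i). ∎

**Proof of Lemma 3.1.** Free words present at the same level are ordered uniformly at the end. Let $x<y$. Suppose first that the single letter enters at $y$ and the other two at $x$. It can end up between them only if it is still free at $x$. So the probability of this event is $\frac13\exp(-\theta\int_x^y\nu)$.

Suppose next that the two letters enter at $y$ and the single letter at $x$. Define the following probabilities for the two letters:

- $P_0$, that they lie in distinct free words;
- $P_1$, that exactly one of them is free;
- $P_2$, that one is in the head and the other in the tail.

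The required probability is the value of $f=P_0/3+P_1/2+P_2$ at level $x$. With time equal to $\theta$ times the distance descended,

$$P_0'=-(2+2\nu)P_0,\qquad P_1'=\nu(2P_0-P_1),\qquad P_2'=I(\nu=2)P_1 .$$

Now $P_1=0$ while $\nu=0$, and $P_2=0$ while $\nu\leqslant1$. Hence $f'=-(2-\nu)f$, and the formula follows. It is continuous in $(\alpha,\beta)$ and takes different values at $(0,0)$ and $(0,1)$, so $\zeta_\theta$ is not constant.

By de Finetti's theorem, all $B_i$ vanish almost surely on $\{\zeta_\theta=1\}$. Take the first $r$ triples whose levels exceed $1-\epsilon$. With probability tending to one as $\epsilon\to0$, their letters lie in distinct free words at level $1-\epsilon$. The $r$ indicators then all vanish with probability $(2/3)^r$. Thus $\mathrm P(\zeta_\theta=1)\leqslant(2/3)^r$ for every $r$. ∎

**Proof of Theorem 3.1(i) and (ii).** Put $\omega=\theta_n+n^{-1/2}\to0$ and $\mu=\lim\theta_n/\omega\in[0,1]$. Both statements amount to

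$$\hat\xi_{lk}/\omega\xrightarrow{d}(1-\mu)\sqrt{2/5}\,Z+12\mu Q. \tag{A.9}$$

*Step 1: reduction to a quadratic form.* Fix $\delta>0$, and put $\ell=\lceil\delta\sqrt n\rceil$ and $J=\{\ell+1,\dots,n-\ell\}$. We condition on $(h,a,b)$. By Lemma A.3, it suffices to treat deterministic sequences of triples such that

$$\sum_{m\in J}N_m^{-2}+\max_{m\in J}N_m^{-1}=O(\omega) \tag{A.10}$$

and, for all $0<x<y<1$,

$$\sum_{\text{valleys }m\in(nx,ny]}N_m^{-2}=\omega\{\mu(y-x)+o(1)\},\qquad\max_{nx\leqslant m\leqslant ny}N_m^{-1}=o(\omega). \tag{A.11}$$

Here (A.11) comes from part (ii) of that lemma if $\mu>0$, and from part (i) with a cutoff proportional to $n$ if $\mu=0$. Along a further subsequence, there is a constant $c_0\geqslant0$ such that

$$\omega^{-1}\sum_{\text{valleys }m\in(\ell,ny]}N_m^{-2}\to c_0+\mu y,\qquad 0<y<1. \tag{A.12}$$

Let $m^+$ be the cyclic successor of $m$ in $J$. For $\mathbf z\in\mathbb R^J$ with average $\bar z$, define a symmetric matrix $M$ by

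$$\mathbf z^\top M\mathbf z=|J|^{-1}\sum_{m\in J}z_mz_{m^+}-\bar z^2 .$$

Then $M\mathbf 1=0$. If the entries of $\mathbf z$ are 0 or 1, the form equals $\bar z(1-\bar z)-\sum_m|z_m-z_{m^+}|/(2|J|)$.

For $v\in J$, let $\mathbf I_v$ be the indicator vector of the values in $J$ that occur in $R$ no later than $v$. Put $T_v=\mathbf I_v^\top M\mathbf I_v$ and $T=|J|^{-1}\sum_vT_v$. Deleting the values outside $J$ changes $D(R^{-1})$ by $O(n\ell)$. Hence, with an absolute constant $C$,

$$|\hat\xi_{lk}-6T|\leqslant C\ell/n .$$

As $\delta$ is arbitrary, it suffices to prove (A.9) for $6T$.

Stop the construction in Lemma 2.1(iii) once all values larger than $\ell$ have been added. Give the words independent uniform labels, and let the labels of the free words determine their order in $R$. Let $V_m$ be the label of the word containing $m$, and set

$$\mathbf f(x)=\big(I(V_m\leqslant x)-x\big)_{m\in J},\qquad T'=\int_0^1\mathbf f(x)^\top M\mathbf f(x)\,dx .$$

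*Step 2: a bound on shared words.* Take a fixed number of items, independent of each other and of the construction. Each is either a *single*, meaning a uniform value in $J$, or a *couple* $(m,m^+)$ with $m$ uniform. List their entries with multiplicity, together with those of $a,b$ that exceed $\ell$. The *defect* is the number of entries minus the number of words containing them. We claim that

$$\mathrm P(\text{defect}\geqslant i)=O(\omega^i). \tag{A.13}$$

Each item repeats an earlier entry with probability $O(1/n)=O(\omega^2)$, and then produces at most two repetitions.

Now fix the listed values and run the construction. The rest of the defect arises from mergers, which can occur only at values $m\in J$. At an unlisted $m$, the defect increases by one with conditional probability $O(N_m^{-2})$ and is otherwise unchanged. At a listed $m$, it increases by $i\in\{1,2\}$ with conditional probability $O(N_m^{-i})$. By (A.10), the total increase $\chi$ satisfies

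$$\mathrm E\,\omega^{-\chi}\leqslant C\prod_{m\in J}(1+CN_m^{-2}/\omega)=O(1), \tag{A.14}$$

uniformly in the listed values. This proves (A.13).

*Step 3: $T-T'=o(\omega)$ in $L^2$.* Let $v,v'$ be independent singles. Let $\mathcal W$ be the union of their words, the head and the tail. Let $\mathcal F$ be generated by the words, by $v,v'$, and by the labels in $\mathcal W$. Obtain $\mathbf f_*(x)$ from $\mathbf f(x)$ by setting the coordinates in $\mathcal W$ to zero, and put $S(x)=\mathbf f_*(x)^\top M\mathbf f_*(x)$.

Let $x_v$ be $V_v$, 0 or 1 according as $v$ lies in a free word, the head or the tail. Then

$$\mathbf I_v=x_v\mathbf 1+\mathbf f_*(x_v)+\mathbf z,$$

where $\mathbf z$ is $\mathcal F$-measurable, supported on $\mathcal W$, and has entries in $[-1,1]$. The difference $\mathbf f(x)-\mathbf f_*(x)$ has the same three properties.

The matrix $(|M_{mm'}|)$ is dominated by the sum of the laws of a couple, a reversed couple and a pair of singles. Given $\mathcal F$, the coordinates of $\mathbf f_*(x)$ in different words are independent and centred. Expanding and applying (A.13), we obtain, for any such $\mathbf z$ and any $\mathcal F$-measurable $x$,

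$$\mathrm E(\mathbf z^\top M\mathbf z)^2=O(\omega^4),\qquad\mathrm E(\mathbf z^\top M\mathbf f_*(x))^2=O(\omega^3),\qquad\mathrm E\,S(x)^4=O(\omega^4).$$

Indeed, a nonzero term in the first expansion needs four entries in $\mathcal W$. In the second it needs two entries in $\mathcal W$ and the other two in a common word. In the third it needs eight entries in at most four words.

Thus $T_v-S(x_v)$ and $T'-\int S$ are $O(\omega^{3/2})$ in $L^2$, and

$$\mathrm E(T-T')^2=\mathrm E(T_v-T')(T_{v'}-T')=\mathrm E\Big(S(x_v)-\int S\Big)\Big(S(x_{v'})-\int S\Big)+O(\omega^{5/2}).$$

When $v,v'$ lie in distinct free words, $x_v$ and $x_{v'}$ are independent uniform variables, independent of the function $S$. That event contributes zero. Its complement has probability $O(\omega)$ and contributes $O(\omega^{5/2})$ by Hölder's inequality. Hence $\mathrm E(T-T')^2=o(\omega^2)$.

*Step 4: the moments of $T'$.* Put $\Gamma(u,u')=\int_0^1(I(u\leqslant x)-x)(I(u'\leqslant x)-x)\,dx$. Then $T'$ is the average of $\Gamma(V_m,V_{m'})$ over couples minus its average over pairs of singles. So $\mathrm E(T')^r$ is a signed sum of $2^r$ expectations, each involving $2r$ sampled entries.

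Condition on the entries and the words. A term vanishes if some entry is alone in its word. By (A.13), up to $O(\omega^{r+1})$ we need only consider the case where the entries lie two by two in $r$ free words.

Link two items if they share a value. A given group of $i\geqslant2$ items is connected with probability $O(n^{1-i})=O(\omega^{2i-2})$. It then has at most $2i-2$ repetitions, with equality only if the items are identical couples. By (A.14), the only repetitions that contribute at order $\omega^r$ are therefore pairs of identical couples. Each such pair has probability $1/|J|=\omega^2\{(1-\mu)^2+o(1)\}$ and contributes the factor

$$\iint\Gamma^2=\iint(\min(x,x')-xx')^2\,dx\,dx'=\tfrac1{90}.$$

The remaining $2s$ entries are distinct and must be paired by mergers. By (A.14) and dominated convergence, we may fix the limiting levels $m/n\in(0,1)$ of all sampled entries. By (A.11), mergers that take place at a sampled value contribute $o(\omega^s)$.

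Prescribe a pairing, and distinct unlisted valleys $m_1,\dots,m_s\in J$, each below both members of its pair. The probability that the pairs merge at these valleys, and that no other merger of listed values occurs, is $(1+O(\omega))\prod_i2N_{m_i}^{-2}$. When we sum over the valleys, the restriction to distinct unlisted ones costs $O(\omega^{s+1})$, because $\max_JN_m^{-2}=O(\omega^2)$. By (A.12), the pairing has probability

$$\omega^s\Big\{\prod_{\text{pairs}}2\big(c_0+\mu\min(y,y')\big)+o(1)\Big\},$$

where $y,y'$ are the levels of the two members of a pair. Averaging over the common label of a pair gives the factor $\min(x,x')-xx'$, where $x,x'$ are the integration variables of the corresponding factors $\Gamma$.

Let $\mathcal G$ be a centred Gaussian field on $[0,1]^2$ with covariance

$$\mathrm E\,\mathcal G(x,y)\mathcal G(x',y')=2\big(\min(x,x')-xx'\big)\big(c_0+\mu\min(y,y')\big).$$

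By Wick's formula, the signed sum over these pairings, divided by $\omega^s$, converges to the $s$th moment of

$$\int_0^1\Big\{\int_0^1\mathcal G(x,y)^2dy-\Big(\int_0^1\mathcal G(x,y)\,dy\Big)^2\Big\}dx .$$

Centring in $y$ removes $c_0$. The Brownian bridge and the demeaned Brownian motion both have covariance eigenvalues $(\pi j)^{-2}$, $j\geqslant1$. So this variable has the law of $2\mu Q$, and

$$\mathrm E(T'/\omega)^r\to\sum_{0\leqslant i\leqslant r/2}\binom r{2i}(2i-1)!!\Big(\frac{(1-\mu)^2}{90}\Big)^i\,\mathrm E(2\mu Q)^{r-2i}.$$

These are the moments of $(1-\mu)Z/\sqrt{90}+2\mu Q$, whose moment generating function is finite near zero. Multiplying by 6 gives (A.9). ∎

**Proof of Theorem 3.1(iii) and (iv).** Let $m$ and $v$ be independent and uniform on $\{1,\dots,n-1\}$ and $\{1,\dots,n\}$. Then

$$(1-\hat\xi_{lk})/3=\mathrm P(v\text{ lies between }m\text{ and }m+1\text{ in }R\mid R)+O(1/n). \tag{A.15}$$

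For (iii), mark $r$ independent triples $(v,m,m+1)$. By Lemmas A.3(ii) and A.4, we may condition on $(h,a,b)$ and the marks, and assume the following. The conclusions of Lemma A.3(ii) hold deterministically, and $(a,b)/n\to(\alpha,\beta)$. The marks divided by $n$ converge to points of $(0,1)$, and all limits are distinct apart from those of $m$ and $m+1$.

Run the construction of Lemma 2.1(iii). Record only the marked values in each word, and discard the free words without marks. This gives a Markov chain on a fixed finite state space, with the following transitions.

- At an unmarked valley $u$, each available move from Section 3 occurs with probability $N_u^{-2}(1+o(1))$.
- At a marked value, at $a$ and at $b$, only free words without marks are used, with probability $1-o(1)$. The effect is then to introduce a free letter, an empty head or an empty tail.
- At any other value the state does not change.

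By Lemma A.3(ii), the products of the transition matrices, down to the lowest mark, converge to those of the coalescent with rate $\theta$. After that, the free words are ordered uniformly in both models. Thus the $r$th moment of (A.15) tends to

$$\mathrm P(B_1=\dots=B_r=1)=\mathrm E\{(1-\zeta_\theta)/3\}^r .$$

All variables are bounded, so (iii) follows.

For (iv), fix $0<x<y<1$ and put $m=\lfloor nx\rfloor$, $m'=\lceil ny\rceil$. We show that $m$ precedes $m'$ with probability tending to one. By Lemma A.5 we may assume $a<m<m'<b$.

If $\kappa$ is bounded, the same lemma gives $j\in[m,m')$ with $c_j=h_{2j-1}=1$. Then all values up to $j$ precede all larger ones.

If $\kappa\to\infty$, Lemma A.1 gives at least $cn$ valleys $u\in(m,m')$ with $N_u\leqslant2\kappa$. At each of them, the word of $m'$, if still free, joins the tail with probability at least $(2\kappa)^{-2}$. So $m'$ is in the tail before $m$ is added, except with conditional probability at most $e^{-c\theta_n}\to0$.

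Hence the expected proportion of inverted pairs in $R$ tends to zero. If $v$ lies between $m$ and $m+1$, it forms an inversion with one of them. So (A.15) tends to zero in mean. ∎

**Proof of Theorems 4.1 and 4.2.** By passing to subsequences, we may assume that $\theta_{np}$ is in one of the four cases. Define randomized tail probabilities

$$W_{kl}=\big\{\mathrm P(|\hat\xi_{12}|>t)+V_{kl}\,\mathrm P(|\hat\xi_{12}|=t)\big\}\Big|_{t=|\hat\xi_{kl}|},$$

where the $V_{kl}$ are independent uniform variables, independent of the data. Each $W_{kl}$ is uniform, and we may take $(\hat k,\hat l)$ to be the pair attaining $W_{\min}=\min_{k\ne l}W_{kl}$. Fix $x>0$ and put $u=x/\{p(p-1)\}$.

*Step 1: locating the threshold.* Let $t$ be the largest number with $\mathrm P(|\hat\xi_{12}|\geqslant t)\geqslant u$. The values of $\hat\xi_{12}$ are multiples of $1/(n^2-1)$. So the law of the data given $W_{12}\leqslant u$ is a mixture of its laws given $|\hat\xi_{12}|\geqslant t$ and given $|\hat\xi_{12}|\geqslant t+n^{-3}$. The second component is absent if its event is empty.

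Put $\kappa_*=np^{-2/n}/(4e)$, so that $\theta_{np}=n/(4\kappa_*^2)$. For $\kappa\to\infty$ with $\kappa=o(n)$, Lemma A.1 gives

$$\mathrm P(|\hat\xi_{12}|\geqslant1-6\kappa/n)=p^{-2}(\kappa/\kappa_*)^ne^{o(n)} .$$

Along subsequences, monotonicity leaves three possibilities.

- If $\kappa_*\to\infty$ and $\kappa_*=o(n)$, then $1-t\sim6\kappa_*/n$.
- If $\kappa_*\asymp n$, then $1-t\geqslant n^{-1/10}$ eventually.
- If $\kappa_*$ is bounded, then $1-t\leqslant n^{-9/10}$ eventually.

In each case, Theorem 3.1 shows that $\hat\xi_{21}$, given $W_{12}\leqslant u$, has the limit stated in Theorem 4.1.

If $\theta_{np}=O(1)$, we also obtain

$$\mathrm P(W_{21}\leqslant u\mid W_{12}\leqslant u)\leqslant\mathrm P(|\hat\xi_{21}|\geqslant t\mid W_{12}\leqslant u)\to0. \tag{A.16}$$

Indeed, $u\to0$ and the null central limit theorem give $\sqrt n\,t\to\infty$. In cases (i) and (ii), it follows that $n^{-1/2}+\theta_n=o(t)$. In case (iii), we have $t\to1$, whereas $\zeta_\theta<1$ almost surely and $\hat\xi_{21}\geqslant-\frac12-o(1)$.

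*Step 2: Poisson approximation.* We use the following case of Theorem 1 of Arratia et al. (1989). Let $Y_i$ be indicators, each independent of the family outside a neighbourhood $\mathcal N_i\ni i$. Then

$$\Big|\mathrm P\Big(\sum_iY_i=0\Big)-e^{-\sum_i\mathrm EY_i}\Big|\leqslant\sum_i\sum_{j\in\mathcal N_i}\mathrm EY_i\,\mathrm EY_j+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathrm EY_iY_j .$$

Apply this to $I(\min(W_{kl},W_{lk})\leqslant u)$, $k<l$, with intersecting pairs as neighbours. The relative ranks of two pairs sharing one coordinate are independent, as one sees by conditioning on that coordinate (cf. Drton et al., 2020). The error is therefore $O(p^3u^2)=O(1/p)$.

The expected number of exceedances lies in $[x/2,x]$, so $p(p-1)W_{\min}$ is tight. If $\theta_{np}=O(1)$, this expected number tends to $x$ by (A.16). Then $p(p-1)W_{\min}$ converges to a standard exponential variable. Almost surely,

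$$\{L_{np}\geqslant t'\}=\{W_{\min}\leqslant\mathrm P(|\hat\xi_{12}|\geqslant t')\}\quad\text{for every }t'.$$

Convergence to a continuous distribution function is uniform, so Theorem 4.2 follows.

*Step 3: the extreme pair.* In case (iv), a union bound gives

$$\mathrm P(\hat\xi_{\hat l\hat k}\leqslant1-\epsilon)\leqslant\mathrm P(W_{\min}>u)+x\,\mathrm P(\hat\xi_{21}\leqslant1-\epsilon\mid W_{12}\leqslant u).$$

Let $n\to\infty$ and then $x\to\infty$.

In cases (i)–(iii), let $\mathcal E_{kl}$ be the event that the normalized $\hat\xi_{lk}$ lies in a given continuity set of the limit law, and let $\varrho$ be the limiting mass of that set. By Step 1,

$$p(p-1)\,\mathrm P\big(\mathcal E_{12},\ p(p-1)W_{12}\leqslant y\big)\to\varrho y .$$

By monotonicity, the convergence is uniform in $y\in[0,x]$.

Let $W_*$ be the minimum of the $W_{kl}$ with $k,l\geqslant3$. It is independent of $(\mathcal E_{12},W_{12})$, and $p(p-1)W_*$ is asymptotically standard exponential by Step 2. By (A.16) and pairwise independence, the probability that $W_{12}\leqslant u$ and that another $W_{kl}$ involving 1 or 2 is at most $u$ is $o(u)+O(pu^2)=o(p^{-2})$. Consequently,

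$$\mathrm P(\mathcal E_{\hat k\hat l},\,W_{\min}\leqslant u)=p(p-1)\,\mathrm P\big(\mathcal E_{12},\,W_{12}\leqslant\min(u,W_*)\big)+o(1)\to\varrho\,(1-e^{-x}).$$

Letting $x\to\infty$ proves Theorem 4.1. ∎
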